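# Proximal Inference for Population Intervention Indirect Effects When the Exposure Is a Collider

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods for the population intervention indirect effect (PIIE) appear to need proxies only for the confounder $U$ of the mediator, leaving a second exposure–outcome confounder $V$ unproxied. In the diagram that Bai, Cui and Sun propose for this purpose, however, the exposure is a collider between $V$ and the exposure-inducing proxy $Z$. The exclusion restriction behind their formulas therefore does not follow from the diagram. We determine what the diagram does identify. For arbitrary $U$, at every strictly positive model, the PIIE is identified if and only if the second exposure bridge function can be chosen free of $Z$. For a binary or linear Gaussian mediator, this forces either the exposure or $U$ to have no effect on the mediator's distribution. For finitely many latent classes, we give closed-form bounds, which are sharp when $Z$ is discrete and the exposure is rare. When $Z$ acts on the exposure through class-specific linear indices and the class log-odds are polynomial in $Z$, we obtain a pairwise criterion for point identification that is necessary and sufficient on bounded supports. With linear log-odds and $s$ indices per class, it holds generically exactly when $\dim Z\ge 2s+1$, whatever the number of classes. For Gaussian proxies, we construct a polynomial bridge function that removes the collider bias and yields a $\sqrt n$-consistent estimator without an outcome model.

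## 1 Introduction

The generalized front-door formula identifies the PIIE under arbitrary exposure–outcome confounding, provided the mediator is unconfounded (Fulcher et al., 2020). Proximal mediation analysis permits a confounded mediator, provided the proxies account for all confounding (Miao et al., 2018; Dukes et al., 2023). Bai, Cui and Sun (2025) seek both advantages. In their diagram, proxies $Z$ and $W$ measure a common cause $U$ of the exposure $A$, mediator $M$ and outcome $Y$. A further common cause $V$ of $A$ and $Y$ has no proxy.

That diagram contains the path
$$Z\to A\leftarrow V\to Y,$$
which is open given $(U,A)$. It therefore does not imply the restriction $Z\perp Y\mid U,A$ contained in their Assumption 1. Their identification theorems assume this restriction and are not in dispute. What remains open is whether the PIIE is identified in the diagram itself, possibly by another formula. This paper answers that question.

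### 1.1 Prior works on proxies for a confounded mediator

**Example 1 (A proxy that causes the exposure).** Bai et al. (2025) study alcohol use and depression. Peer influence and alcohol dependence serve as $Z$, and environmental stress as $V$. Among hazardous drinkers who share a value of $U$, those with little peer pressure will tend to be those under more stress. Peer influence then predicts depression even if it acts only through drinking.

Guo, Wen and Shpitser (2026) give three sets of conditions for front-door identification with a confounded mediator and an unproxied exposure–outcome confounder. Each includes $Y\perp Z\mid U,A,M$, which fails in Example 1. Ghassami et al. (2023) derive proxy-based bounds without completeness, for total effects and for hidden mediators.

### 1.2 Prior works on instruments with latent heterogeneity

**Example 2 (Class-specific causes of exposure).** Suppose one latent class drinks in response to peers and another in response to dependence. Both components of $Z$ then enter the collider, so neither can serve as a valid proxy.

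Given $U$, the variable $Z$ is an instrument. Tien (2022, 2023) uses such instruments to identify total effects under restrictions on the outcome equation or the first stage, or under index sufficiency. Hoshino and Yanagi (2020) separate latent groups using one instrument specific to each group. In their main model the instruments are independent of group membership. Here the dependence of $Z$ on the class is the source of identification, and there may be many more classes than components of $Z$.

### 1.3 Our contribution

- **An exact criterion.** For arbitrary $U$, the diagram identifies the PIIE at a strictly positive model exactly when the mediator density ratio is free of $U$ (Theorem 3.1). Otherwise no formula can succeed.
- **Bounds.** For finite $U$, we bound the PIIE without a sensitivity parameter and show that an explicit fraction of the interval is attained. For a rare exposure and discrete $Z$, all of it is attained (Theorem 3.2).
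- **Identification with every arrow present.** Under class-specific indices, identification is decided by a condition on pairs of classes (Theorem 3.3). The required dimension of $Z$ does not grow with the number of classes.
- **Estimation.** For Gaussian proxies, we construct a bridge function that is unaffected by the collider, together with an asymptotically normal estimator (Theorems 4.1 and 4.2).

All proofs are in the Appendix.

## 2 The Proximal Front-Door Diagram

### 2.1 Model and estimand

All variables take values in standard Borel spaces, with $A\in\{0,1\}$ and $Y\in[0,1]$. We work within a stratum of the baseline covariates. A *model* is a structural equation model for Figure 2(a) of Bai et al. (2025):
$$
\begin{gathered}
Z=g_Z(U,\varepsilon_Z),\qquad W=g_W(U,\varepsilon_W),\qquad A=g_A(Z,U,V,\varepsilon_A),\\
M=g_M(A,U,\varepsilon_M),\qquad Y=g_Y(A,M,W,U,V,\varepsilon_Y).
\end{gathered}\tag{1}
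$$
The errors are mutually independent and independent of $(U,V)$. The law of $(U,V)$ and the range of $V$ are unrestricted. We observe $(Z,W,A,M,Y)$.

The PIIE is $\mathbb E(Y)-\Psi$, where $\Psi=\mathbb E[Y(A,M(0))]$. If an intervening variable $A_M=A$ replaces $A$ in the equation for $M$, as in Wen et al. (2024), then $\Psi=\mathbb E[Y(a_M=0)]$. Our results therefore cover both estimands. Within a class of models, $\Psi$ is *identified* at a model if every model in the class with the same observed law has the same $\Psi$.

Write $e(z,u,v)=\mathbb P(A=1\mid z,u,v)$ and $p_u(z)=\mathbb P(A=1\mid z,u)$.

**Assumption 1 (Positivity).** The densities $f(z\mid u)$, $f(w\mid u)$ and $f(m\mid a,u)$, with respect to fixed $\sigma$-finite measures, are positive, and $0<p_u(z)<1$.

Define
$$r(m,u)=\frac{f(m\mid 0,u)}{f(m\mid 1,u)},\qquad R=r(M,U),\qquad c_u(w,m)=f(w\mid u)f(m\mid 1,u).$$
Given $U$, the error $\varepsilon_M$ is independent of $(V,Z,W,A,\varepsilon_Y)$. Replacing $M(1)$ by $M(0)$ is thus a change of measure, and
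$$\Psi=\mathbb E[(1-A)Y+ARY].\tag{2}$$

### 2.2 Bridge functions and the collider

The exposure bridge functions of Bai et al. (2025) solve
$$\mathbb E[(1-A)q_0(Z)-A\mid W]=0,\tag{3}$$
$$\mathbb E[Aq_1(Z,M)-(1-A)q_0(Z)\mid W,M]=0.\tag{4}$$
Their weighting formula is
$$\Psi_{\rm prox}=\mathbb E[(1-A)Y+Aq_1(Z,M)Y],\tag{5}$$
and their other two formulas equal (5) when all four of their bridge functions exist.

Model (1) implies $W\perp(Z,A,M)\mid U$ and $M\perp(Z,W)\mid A,U$. Under completeness, these give $\mathbb E[q_1(Z,M)\mid U,A=1,M]=R$. Hence
$$\Psi_{\rm prox}-\Psi=\mathbb E\big[A\operatorname{Cov}\{q_1(Z,M),Y\mid U,A,M\}\big].$$
The collider allows this covariance to be nonzero.

## 3 Identification When the Exposure Is a Collider

### 3.1 An exact criterion for a general confounder

**Assumption 2 (Completeness and bridge).** (i) If $g(U)$ is integrable and $\mathbb E[g(U)\mid W]=0$, then $g(U)=0$ almost surely. (ii) Equation (3) has a solution with $(1-A)q_0(Z)$ integrable.

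Call a model *strictly positive* if $0<e<1$ and $Y$ has a positive density $f(y\mid A=1,m,w,u,v)$ with respect to a probability measure $\nu$ on $[0,1]$ that is not a point mass. For binary $Y$, this says that neither the exposure nor the exposed outcome is ever determined by its parents.

**Theorem 3.1 (Identification criterion).** Consider the class of models satisfying Assumptions 1 and 2. At any strictly positive model in this class, the following are equivalent.

1. $\Psi$ is identified.
2. $r(m,u)=\rho(m)$ almost everywhere, for some function $\rho$.
3. Equation (4) has a solution $q_1(z,m)=\rho(m)$ that is free of $z$.

When they hold, $\Psi=\mathbb E[(1-A)Y+A\rho(M)Y]$. When they fail, $\Psi$ remains unidentified even if the law of $(U,Z,W,A,M)$ is known.

Condition 2 is severe. For binary $M$, the identity $\sum_m\rho(m)f(m\mid1,u)=1$ forces either $\rho\equiv1$ or $f(m\mid a,u)$ free of $u$. Thus either the PIIE is zero or the mediator is unconfounded. For $M=\tau_aA+\tau_uU+\varepsilon_M$ with Gaussian error and nondegenerate $U$, the condition reads $\tau_a\tau_u=0$.

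The last sentence of the theorem shows that further completeness conditions on $U$ cannot help. Neither can the existence of further observed-data bridge functions. The theorem also applies at models in which $V$ is absent, so the observed data cannot rule the problem out.

### 3.2 Bounds under latent classes

**Assumption 3 (Latent classes).** $U$ takes an unknown finite number $k$ of values, with probabilities $\pi_u>0$. The $k$ functions $w\mapsto f(w\mid u)$ are linearly independent, and so are the $k$ functions $z\mapsto f(z\mid u)p_u(z)$. The mediator laws $f(\cdot\mid1,u)$ are pairwise distinct.

Among the exposed, the mediator is a third measurement of $U$. The next result is an instance of the classical three-view argument (Kruskal, 1977; Allman et al., 2009; Kuroki and Pearl, 2014).

**Proposition 3.1.** Under Assumptions 1 and 3, the observed law determines $k$ and, up to class labels, the law of $(U,Z,W,A,M)$.

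Put $O=(Z,W,M)$. The quantile functions $F_Y^{-1}(\cdot\mid O)$ and $F_R^{-1}(\cdot\mid O)$ of $Y$ and $R$ given $(O,A=1)$ are then identified. Define
$$
\begin{aligned}
\Psi_+&=\mathbb E\Big[(1-A)Y+A\int_0^1F_Y^{-1}(t\mid O)\,F_R^{-1}(t\mid O)\,dt\Big],\\
\Psi_-&=\mathbb E\Big[(1-A)Y+A\int_0^1F_Y^{-1}(t\mid O)\,F_R^{-1}(1-t\mid O)\,dt\Big].
\end{aligned}
$$

**Theorem 3.2 (Bounds).** Let Assumptions 1 and 3 hold.

(i) We have $\Psi_-\le\Psi\le\Psi_+$ and $\Psi_+-\Psi_-\le\mathbb E[A\operatorname{sd}(R\mid O,A)]$.

(ii) Suppose $Z$ takes $J\ge2$ values and $e\le\bar e$. Set
$$\lambda=\min\Big\{1,\frac{1-\bar e}{(J-1)\bar e}\Big\}.$$
Every point of $(1-\lambda)\Psi+\lambda[\Psi_-,\Psi_+]$ is attained by a model that satisfies Assumptions 1 and 3 and has the same observed law. In particular, $[\Psi_-,\Psi_+]$ is the identified set if $\bar e\le1/J$.

Part (i) is a coupling bound of the kind studied by Cross and Manski (2002), and it would remain valid if $Z$ affected $Y$ directly. By part (ii), for a rare exposure the collider is exactly as damaging as an unrestricted arrow $Z\to Y$.

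Each of four arrows is needed for identification to fail. Deleting $Z\to A$, $V\to A$ or $V\to Y$ restores the exclusion restriction. Deleting $W\to Y$ gives $W\perp(Z,A,M,Y)\mid U$, and the last step in the proof of Proposition 3.1 then recovers the law of $(U,Z,A,M,Y)$. We next keep all four arrows.

### 3.3 Point identification under class-specific indices

Let $Z$ have a Lebesgue density on an open convex set $\mathcal Z\subset\mathbb R^d$. Write $\partial_\xi$ for the derivative in direction $\xi$, in the sense of distributions. The *index space* of class $u$ is
$$\mathcal B_u=\{\xi\in\mathbb R^d:\partial_\xi p_u=0\}^\perp,$$
and $\Pi_u$ is the orthogonal projection onto it. These spaces are identified by Proposition 3.1.

**Assumption 4 (No cancellation).** $e(z,u,v)$ depends on $z$ only through $\Pi_uz$.

In words, a direction that leaves the class propensity unchanged does so at every value of $V$. The assumption holds whenever $e(z,u,v)=F(\beta_u^\top z,u,v)$ with $F$ strictly increasing in its first argument. An example is a logistic model with class-specific slopes and an arbitrary contribution from $(U,V)$.

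We consider laws for which $U$ given $Z$ follows a multinomial logit with polynomial predictors of any degree. Equivalently,
$$f(z\mid u)=f_0(z)\exp Q_u(z),\tag{6}$$
with $Q_u$ polynomial and $f_0$ arbitrary. This includes Gaussian and truncated Gaussian proxies. Call classes $u$ and $j$ *linked* if there are polynomials $P$ and $P'$ such that
$$Q_u(z)-P(\Pi_uz)=Q_j(z)-P'(\Pi_jz).\tag{7}$$
Linked classes can be reweighted to the same proxy distribution, each through its own indices.

**Theorem 3.3 (Pairwise criterion).** Consider the class of models satisfying Assumptions 1, 3 and 4, and a model in it for which (6) holds.

(i) If $r(\cdot,u)=r(\cdot,j)$ almost everywhere for every linked pair, then $\Psi$ is identified.

(ii) This condition is also necessary if $\mathcal Z$ is bounded, the model is strictly positive, and $e$ is bounded away from $0$ and $1$.

If every $\mathcal B_u=\{0\}$, there is no collider and no two classes are linked. If every $\mathcal B_u=\mathbb R^d$, all classes are linked and we recover the criterion of Theorem 3.1. The intermediate cases have a simple geometry.

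**Corollary 3.1 (Dimension thresholds).** In the setting of Theorem 3.3(ii), suppose $k\ge2$, the ratios $r(\cdot,u)$ are pairwise distinct, and $\dim\mathcal B_u=s$ for all $u$.

(i) If $Q_u(z)=\gamma_u^\top z+\text{const}$, then $\Psi$ is identified if and only if the affine spaces $\gamma_u+\mathcal B_u$ are pairwise disjoint. For almost every choice of the $(\gamma_u,\mathcal B_u)$, they are disjoint if and only if $d\ge2s+1$.

(ii) If the $Q_u$ are quadratic, then for almost every choice of their Hessians the criterion holds if and only if $d\ge s+1$.

The obvious remedy for the collider is to adjust for all the indices and use what remains of $Z$ as a proxy. For index spaces in general position, nothing remains unless $d\ge ks+1$. By contrast, with linear log-odds and one index per class, the classes correspond to lines, and any number of lines can be pairwise disjoint in $\mathbb R^3$.

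## 4 Inference with Polynomial Bridge Functions

When $Z$ is continuous and $U$ is finite, equation (4) has many solutions, and they need not give the same value of (5). We construct one that gives the right value.

**Assumption 5 (Gaussian proxies).** $Z\mid U=u\sim\mathcal N(\mu_u,\Sigma_u)$ with $\Sigma_u$ nonsingular, and $\mathbb E[A\,r(M,j)^2]<\infty$ for each $j$. In addition, one of the following holds.

(a) For all $u\ne j$, there are $\xi\perp\mathcal B_u$ and $\xi'\perp\mathcal B_j$ with $\xi^\top(\Sigma_j^{-1}-\Sigma_u^{-1})\xi'\ne0$.

(b) The covariances equal a common $\Sigma$, and the spaces $\Sigma^{-1}\mu_u+\mathcal B_u$ are pairwise disjoint.

These correspond to the two generic cases of Corollary 3.1.

**Theorem 4.1 (Polynomial bridge).** Under Assumptions 1 and 3–5, there are polynomials $\omega_1,\dots,\omega_k$, constructed from the $(\mu_u,\Sigma_u,\mathcal B_u)$, such that
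$$\mathbb E[\omega_j(Z)\mid U=u,\Pi_uZ]=I(u=j)\quad\text{for all }u,j.\tag{8}$$
The function $q^*(z,m)=\sum_jr(m,j)\,\omega_j(z)$ satisfies $\mathbb E[q^*(Z,M)\mid U,A=1,M]=R$ and
$$\Psi=\mathbb E[(1-A)Y+Aq^*(Z,M)Y].\tag{9}$$

For a version of Example 2, let $Z=(Z_1,Z_2)$ have standard normal margins, with correlation $0$ in class 1 and $\varrho\ne0$ in class 2. Let exposure depend on $Z_1$ in class 1 and on $Z_2$ in class 2. Then (8) holds with
$$\omega_1(z)=z_2^2-z_1z_2/\varrho,\qquad\omega_2=1-\omega_1.$$

For estimation, suppose $\mu_u$, $\Sigma_u$, $\Pi_u$ and $r(m,u)$ are continuously differentiable in a finite-dimensional parameter $\eta$ near its true value $\eta_0$. Suppose also that $r(M,u;\eta)$ and its gradient have a local envelope that is square-integrable given $A=1$. In case (b), let the parametrization keep the covariances equal and each $\dim(\mathcal B_u+\mathcal B_j)$ constant.

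**Theorem 4.2 (Asymptotic normality).** Assume these conditions and those of Theorem 4.1. Given $n$ independent observations, let $\hat\eta$ be asymptotically linear with square-integrable influence function $\varphi_\eta$. The weight $q^*(\cdot\,;\eta)$ can be chosen continuously differentiable near $\eta_0$, and then
$$\hat\Psi=\frac1n\sum_{i=1}^n\{(1-A_i)Y_i+A_iq^*(Z_i,M_i;\hat\eta)Y_i\}$$
satisfies $\sqrt n(\hat\Psi-\Psi)\rightsquigarrow\mathcal N(0,\mathbb E\varphi^2)$, where
$$\varphi=(1-A)Y+Aq^*Y-\Psi+\mathbb E[AY\partial_\eta q^*]^\top\varphi_\eta.$$

One may obtain $\hat\eta$ by maximum likelihood in a regular latent class model for $(Z,W,A,M)$. No model for $Y$ or $V$ is needed.

## 5 Numerical Illustration

The following calculation is exact. Let $U$ and $V$ be independent fair binary variables, and let
$$\mathbb P(Z=1\mid U)=\frac{2+3U}{10},\qquad \mathbb P(W=1\mid U)=\frac{1+2U}4,$$
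$$e(Z,U,V)=\frac{1+2ZV}4,\qquad\mathbb P(M=1\mid A,U)=\frac{1+A+AU}4,\qquad Y=V.$$
The PIIE is zero, because $M$ does not affect $Y$. Both proxies are complete, and all four bridge functions exist. Since $\mathbb P(Z=1\mid U,A=1)=(1+U)/3$, we obtain:

| $(z,m)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $q_1(z,m)$ | $0$ | $2/3$ | $9/2$ | $1/6$ |
| $640\,\mathbb P(Y=1,A=1,Z=z,M=m)$ | $21$ | $31$ | $27$ | $57$ |

The proximal formulas therefore report a PIIE of
$$\mathbb E[AY(1-q_1)]=-47/1920\approx-0.0245.$$
Theorem 3.2(i) gives the interval $[-19/768,\,191/7680]\approx[-0.0247,\,0.0249]$. The truth is near its center, and the proximal value is almost at its lower end.

## 6 Comparison with Bai et al. (2025) and Guo et al. (2026)

Both papers assume that $Z$ is conditionally independent of $Y$. This is compatible with an unproxied $V$ when $Z$ is a pure measurement of $U$ or a consequence of $A$. It generally fails when $Z$ causes $A$. Absorbing $V$ into $U$ does not repair the argument, because $W$ carries no information about $V$ beyond $U$. Theorem 3.1 shows that the difficulty lies in the model and not in a particular formula. Theorems 3.2, 3.3 and 4.1 dispense with the conditional independence of $Z$ and $Y$ while keeping the arrow $W\to Y$.

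Guo et al. (2026) also use polynomial weights to isolate latent classes. Ours must satisfy (8) given a different function of $Z$ in each class, which is why they are built from differential operators that need not commute.

Theorem 3.1 allows arbitrary $U$, but the later results need finitely many classes. We prove sharpness of the bounds only under the condition in Theorem 3.2(ii), and necessity of the pairwise criterion only on bounded supports. We make no efficiency claim for $\hat\Psi$.

# Appendix

## A Proofs of identification results

### A.1 A swapping lemma

Write $h=(u,v)$ and $h'=(u',v')$. Integrals over $(h,h')$ are taken against two independent copies of the law of $(U,V)$. Put
$$a_h(z)=f(z\mid u)\min\{e(z,h),1-e(z,h)\}.$$

**Lemma A.1.** Take a strictly positive model satisfying Assumption 1. Let $a(z,h,h')$ be measurable and symmetric in $(h,h')$, with $0\le a\le a_h(z)$. Suppose $a\cdot\{r(m,u)-r(m,u')\}$ is not almost everywhere zero. Then there is a model with the same observed law, the same law of $(U,Z,W,A,M)$, and a different $\Psi$. Its exposure probability is
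$$\tilde e=e(z,h)+\zeta\,a(z,h,h')/f(z\mid u),$$
where $h'$ and $\zeta\in\{-1,1\}$ are new components of $V$.

*Proof.* Enlarge $V$ by an independent copy $H'$ of $(U,V)$ and an independent fair sign $\zeta$. The bound on $a$ gives $0\le\tilde e\le1$. Define
$$b_h=c_u(w,m)f(y\mid1,m,w,h),\qquad b=\min(b_h,b_{h'}),$$
$$\bar y=\frac{\int yb\,d\nu}{\int b\,d\nu},\qquad\sigma=\operatorname{sign}\{r(m,u)-r(m,u')\}.$$
Keep the outcome law for $A=0$. For $A=1$, use the density
$$\tilde f=f(y\mid1,m,w,h)+\zeta\,\sigma\,(y-\bar y)\,b/c_u(w,m).$$
It is nonnegative because $|y-\bar y|\le1$ and $b\le b_h$. It integrates to one by the definition of $\bar y$. Since $\tilde e$ does not involve $(w,m)$ and $\tilde f$ does not involve $z$, the new model has the form (1).

Average over $\zeta$. The law of $(U,Z,W,A,M)$ is unchanged, and so is the law of $(U,Z,W,M,Y)$ on $\{A=0\}$. On $\{A=1\}$, the density of $(h,h',z,w,m,y)$ changes by
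$$\Delta=\sigma\,a\,b\,(y-\bar y).$$
The factors $a$, $b$ and $\bar y$ are symmetric in $(h,h')$, while $\sigma$ is antisymmetric. So $\Delta$ integrates to zero over $(h,h')$, and the observed law is unchanged.

By (2), symmetrization and $\int(y-\bar y)b\,d\nu=0$, the change in $\Psi$ is
$$\int y\,r(m,u)\,\Delta=\frac12\int|r(m,u)-r(m,u')|\,a\,b\,(y-\bar y)^2 .$$
The integrals converge because $r(m,u)\,ab\le f(z\mid u)f(w\mid u)f(m\mid0,u)f(y\mid1,m,w,h)$. The right side is positive by the hypothesis on $a$, since $b>0$ and $\nu$ is not a point mass. ∎

### A.2 Proof of Theorem 3.1

If condition 2 fails, apply Lemma A.1 with $a=\min(a_h,a_{h'})>0$. The new model satisfies Assumptions 1 and 2, which concern only the law of $(U,Z,W,A,M)$. This proves that 1 implies 2, and also the last sentence of the theorem.

Let $\bar p(u)=\mathbb P(A=1\mid U=u)$. Equation (3), the relation $W\perp(Z,A)\mid U$ and completeness give $\mathbb E[(1-A)q_0(Z)\mid U]=\bar p(U)$. Since $M\perp(Z,W)\mid A,U$, equation (4) with $q_1=\rho(m)$ becomes
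$$\int\bar p(u)\{\rho(m)f(m\mid1,u)-f(m\mid0,u)\}f(w\mid u)\,dP_U(u)=0$$
for almost every $(w,m)$. By completeness, this is equivalent to $r=\rho$ almost everywhere. So conditions 2 and 3 are equivalent, with the same $\rho$, in every model of the class.

Whether $(q_0,\rho)$ solves (3)–(4) depends only on the observed law. Under condition 3, every model in the class with that law therefore has $R=\rho(M)$. Equation (2) then gives identification and the stated formula. ∎

### A.3 Proof of Proposition 3.1

For a bounded function $g$ and a measurable set $B$, let $F_{g,B}$ be the density of the signed measure $C\mapsto\mathbb E[Ag(Z)I(M\in B,W\in C)]$. Write $F_g$ when $B$ is the whole range of $M$. Then
$$F_{g,B}(w)=\sum_u\mathbb E[Ag(Z)I(U=u)]\;\mathbb P(M\in B\mid A=1,u)\,f(w\mid u).$$
By linear independence of the functions $f(z\mid u)p_u(z)$, the vector of first factors ranges over $\mathbb R^k$ as $g$ varies. Hence the $F_g$ fill the $k$-dimensional span of the densities $f(w\mid u)$.

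On this span, $F_g\mapsto F_{g,B}$ is a well-defined linear map determined by the observed law. It has eigenvectors $f(w\mid u)$, with eigenvalues $\mathbb P(M\in B\mid A=1,u)$. The mediator laws are distinct, so the common eigenvectors of these maps that integrate to one are exactly the $f(w\mid u)$.

Finally, $W\perp(Z,A,M)\mid U$. For any event $E$ determined by $(Z,A,M)$, the density of $\mathbb P(E,W\in\cdot)$ therefore has coordinates $\mathbb P(E,U=u)$ in this basis. ∎

### A.4 Proof of Theorem 3.2

(i) Among all couplings of two bounded real variables, the expected product is largest for the comonotone coupling and smallest for the countermonotone one (Cambanis et al., 1976). Apply this to $R$ and $Y$ given $(O,A=1)$, and use (2). Under any coupling, $|\operatorname{Cov}(R,Y)|\le\operatorname{sd}(R)/2$ because $Y\in[0,1]$. This gives the width bound.

(ii) Fix $\psi\in[\Psi_-,\Psi_+]$. Mix the two extreme couplings, and draw $U$ from its law given $(R,O,A=1)$. This gives a kernel $\kappa(dy\mid u,o)$ with the following property: using it as the law of $Y$ given $(U,O,A=1)$ preserves the observed law and makes (2) equal to $\psi$.

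Enlarge $V$ by a variable $\Gamma$ that takes either a value of $Z$ or an extra value $*$, with
$$\mathbb P(\Gamma=z\mid u,v)=\lambda e(z,u,v).$$
By the choice of $\lambda$, for every $z$,
$$(1-\lambda)e(z,u,v)+\lambda\sum_{z'}e(z',u,v)\le\bar e\{1+\lambda(J-1)\}\le1 .$$
So $\Gamma$ and the following mechanisms are well defined.

- If $\Gamma=*$, set $A=1$ with probability $(1-\lambda)e(Z,U,V)/\mathbb P(\Gamma=*\mid U,V)$.
- If $\Gamma\ne*$, set $A=I(Z=\Gamma)$.
- If $A=1$ and $\Gamma\ne*$, draw $Y$ from $\kappa(\cdot\mid U,(\Gamma,W,M))$. Otherwise use the original outcome equation.

The outcome equation does not involve $Z$, so this model has the form (1). The probability of $A=1$ given $(z,u,v)$ is still $e(z,u,v)$. Thus the law of $(U,Z,W,A,M)$ is unchanged, as is the law of $(U,O,Y)$ on $\{A=0\}$.

On $\{A=1,\Gamma\ne*\}$ we have $\Gamma=Z$. Hence the law of $(U,O,Y)$ on $\{A=1\}$ is $1-\lambda$ times the original law plus $\lambda$ times the law given by $\kappa$. The observed law is preserved, and (2) equals $(1-\lambda)\Psi+\lambda\psi$. ∎

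### A.5 A separation lemma

Put $Q=Q_j-Q_u$. Classes $u$ and $j$ are linked if and only if both of the following hold:
$$\partial_\xi Q=0\quad\text{for all }\xi\perp\mathcal B_u+\mathcal B_j,\tag{10}$$
$$\partial_\xi\partial_{\xi'}Q=0\quad\text{for all }\xi\perp\mathcal B_u,\ \xi'\perp\mathcal B_j.\tag{11}$$
Necessity follows by differentiating (7). For sufficiency, choose linear coordinates in blocks $(x_0,x_1,x_2,x_3)$, so that $\Pi_uz$ is equivalent to $(x_0,x_1)$ and $\Pi_jz$ to $(x_0,x_2)$. By (10), $Q$ is free of $x_3$. By (11), no monomial of $Q$ involves both $x_1$ and $x_2$. This gives (7).

**Lemma A.2.** Let $\phi_u(z)=\exp\{Q_u(z)\}K_u(\Pi_uz)$ with $K_u$ bounded and measurable, and suppose $\sum_u\phi_u=0$ almost everywhere on $\mathcal Z$. Let $C$ be a set of classes, none of which is linked to a class outside $C$. Then $\sum_{u\in C}\phi_u=0$ almost everywhere.

The proof eliminates unknown functions by differentiation, in the spirit of Abel's method for functional equations (see Pereira and Pirio, 2011).

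*Proof.* Let $\mathbb F$ be the field of real rational functions of $z$. Let $\mathcal E$ consist of distributions defined on $\mathcal Z$ minus the zero set of some nonzero polynomial. Two of them are identified if they agree off such a zero set. Then $\mathcal E$ is an $\mathbb F$-vector space on which derivatives act. A locally integrable function is zero in $\mathcal E$ only if it vanishes almost everywhere.

Call a real subspace of $\mathcal E$ *stable* if it is closed under differentiation and under multiplication by polynomials. Sums and intersections of stable subspaces are stable.

For $\xi\perp\mathcal B_u$, put $D_{u,\xi}=\partial_\xi-\partial_\xi Q_u$. Let $\mathcal T_u$ be the set of $\phi\in\mathcal E$ that are killed, for some $N$, by every product of $N$ such operators. Equivalently, all $N$th derivatives of $\exp(-Q_u)\phi$ along $\mathcal B_u^\perp$ vanish. By Leibniz's rule, $\mathcal T_u$ is stable. It contains $\phi_u$, with $N=1$.

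*Step 1. A nonzero stable subspace $\mathcal S\subset\sum_{u\in B}\mathcal T_u$ meets some $\mathcal T_u$, $u\in B$, nontrivially.*

Choose a nonzero $\phi=\sum_{i\in B'}\psi_i\in\mathcal S$, with $\psi_i\in\mathcal T_i$ and $B'\subset B$ as small as possible. Fix $u\in B'$. Every sufficiently long product $D$ of operators $D_{u,\xi}$ kills $\psi_u$. Then $D\phi\in\mathcal S$ has a shorter representation, so $D\phi=0$. Hence $\phi\in\mathcal T_u$.

*Step 2. If $\mathcal T_u\cap\mathcal T_j\ne\{0\}$, then $u$ and $j$ are linked.*

Take a nonzero element of the intersection, and apply operators $D_{j,\xi'}$ for as long as a nonzero result is possible. This ends with some $\phi\ne0$ and some $N$ such that
$$D_{j,\xi'}\phi=0\ \text{ for all }\xi'\perp\mathcal B_j,\qquad D_{u,\xi}^N\phi=0\ \text{ for all }\xi\perp\mathcal B_u.$$

Let $\xi\perp\mathcal B_u+\mathcal B_j$. Then $D_{u,\xi}=D_{j,\xi}+\partial_\xi Q$, so
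$$0=D_{u,\xi}^N\phi=\{\exp(-Q)\,\partial_\xi^N\exp Q\}\,\phi .$$
The factor in braces is a polynomial, and it must vanish because $\phi\ne0$. So $\exp Q$ is a polynomial on each line in direction $\xi$. This forces $Q$ to be constant on those lines, which proves (10).

Now let $0\ne\xi\perp\mathcal B_u$ and $\xi'\perp\mathcal B_j$. Put $S=D_{u,\xi}$, $T=D_{j,\xi'}$ and $g=\partial_\xi\partial_{\xi'}Q$. Then $TS-ST=g$ and $T\phi=0$. By induction,
$$TS^i\phi=i\,g\,S^{i-1}\phi+\text{a polynomial combination of }\phi,\dots,S^{i-2}\phi .$$
Since $S^N\phi=0$, there is a least $\ell\ge1$ for which $S^\ell\phi=\sum_{i<\ell}\alpha_iS^i\phi$ with $\alpha_i\in\mathbb F$. The elements $\phi,\dots,S^{\ell-1}\phi$ are independent over $\mathbb F$. Apply $T$ to the relation and compare coefficients of $S^{\ell-1}\phi$:
$$\ell g=\partial_{\xi'}\alpha_{\ell-1}.\tag{12}$$

Let $L=\partial_\xi^\ell-\sum_{i<\ell}\alpha_i\partial_\xi^i$. Euclidean division in $\mathbb F[\partial_\xi]$ gives $\partial_\xi^N=L'L+L''$, with $L''$ of order less than $\ell$. The operators $S$ and $\partial_\xi$ have the same commutator with each element of $\mathbb F$, so we may substitute $S$ for $\partial_\xi$. Applying the result to $\phi$ and using independence gives $L''=0$.

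Consequently, on a generic line $\tau\mapsto z+\tau\xi$, every local solution of $Ly=0$ is a polynomial in $\tau$. The Wronskian $\mathcal W$ of a basis of solutions is then a nonzero polynomial, and Liouville's formula gives
$$\alpha_{\ell-1}(z+\tau\xi)=\mathcal W'(\tau)/\mathcal W(\tau).$$
So $\alpha_{\ell-1}(z+\tau\xi)$ is zero or has negative degree as a rational function of $\tau$. Differentiation in $z$ preserves this property. By (12), the polynomial $g(z+\tau\xi)$ has it too, so $g=0$. This proves (11).

*Step 3.* The function $\sum_{u\in C}\phi_u$ lies in the stable subspace
$$\mathcal S=\Big(\sum_{u\in C}\mathcal T_u\Big)\cap\Big(\sum_{j\notin C}\mathcal T_j\Big).$$
Suppose $\mathcal S\ne\{0\}$. Step 1 gives $u\in C$ with $\mathcal S\cap\mathcal T_u\ne\{0\}$. Applied again to $\mathcal S\cap\mathcal T_u$, it gives $j\notin C$ with $\mathcal T_u\cap\mathcal T_j\ne\{0\}$. By Step 2, $u$ and $j$ are linked, a contradiction. ∎

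### A.6 Proofs of Theorem 3.3 and Corollary 3.1

*Theorem 3.3(i).* By Assumption 4,
$$K_u(\Pi_uz;w,m)=\mathbb E\big[e(z,u,V)\,\mathbb E\{g_Y(1,m,w,u,V,\varepsilon_Y)\mid V\}\,\big|\,U=u\big]$$
is well defined, with values in $[0,1]$. Whenever $Aq(Z,W,M,U)$ is integrable,
$$\mathbb E[AYq(Z,W,M,U)]=\sum_u\pi_u\int q(z,w,m,u)\,f(z\mid u)\,c_u(w,m)\,K_u(\Pi_uz;w,m).\tag{13}$$

Take a second model in the class with the same observed law, and let $K_u'$ be its corresponding functions. By Proposition 3.1, after relabelling, the two models share $\pi_u$, $f(z\mid u)$, $c_u$, $r$ and $\Pi_u$. Put
$$\phi_u=\pi_u\,c_u\exp(Q_u)\,(K_u-K_u').$$
Using (13) with $q$ free of $u$ shows that, for almost every $(w,m)$, $\sum_u\phi_u=0$ almost everywhere in $z$.

Partition the classes according to the function $r(\cdot,u)$. By hypothesis, no linked pair lies in two different blocks. By Lemma A.2, the $\phi_u$ sum to zero within each block. Hence $\sum_ur(m,u)\phi_u=0$ almost everywhere. By (13) with $q=r$ and by (2), the two models have the same $\Psi$.

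*Theorem 3.3(ii).* Suppose $u$ and $j$ are linked and have different ratios. By (6) and (7),
$$a_0(z):=f(z\mid u)\exp\{-P(\Pi_uz)\}=f(z\mid j)\exp\{-P'(\Pi_jz)\}.$$
Set $a=\epsilon a_0(z)$ when the classes of $h$ and $h'$ are $u$ and $j$, in either order, and $a=0$ otherwise. Since $\mathcal Z$ is bounded and $e$ is bounded away from $0$ and $1$, we have $a\le a_h$ for small $\epsilon>0$.

Lemma A.1 gives a model with the same observed law and a different $\Psi$. Its exposure probability differs from $e$ by a multiple of $\exp\{-P(\Pi_uz)\}$ in class $u$, and of $\exp\{-P'(\Pi_jz)\}$ in class $j$. The multiples do not depend on $z$. The law of $(U,Z,W,A,M)$ is unchanged, so Assumptions 1, 3 and 4 still hold. ∎

*Corollary 3.1.* For linear $Q_u$, condition (11) is automatic. Condition (10) says that $\gamma_u-\gamma_j\in\mathcal B_u+\mathcal B_j$, that is, the two affine spaces meet. Generically $\dim(\mathcal B_u+\mathcal B_j)=\min(2s,d)$, which gives (i).

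If $d=s$, all pairs are linked. If $d>s$, there are nonzero $\xi\perp\mathcal B_u$ and $\xi'\perp\mathcal B_j$, so (11) is a nontrivial linear constraint on the Hessians. This gives (ii). ∎

## B Proofs of inference results

### B.1 An operator lemma

Call an operator $\partial_\xi+l(z)$ *elementary* if $l$ is affine. The commutator of two elementary operators is a constant. Let $\mathcal D$ be the algebra they generate, the Weyl algebra. An element has *length* at most $\ell$ if it is a linear combination of products of at most $\ell$ elementary operators. The next lemma is a Chinese remainder statement for $\mathcal D$.

**Lemma B.1.** Let $S_i,T_i$, $i=1,\dots,t$, be elementary. Suppose that for each $i$, either $T_iS_i-S_iT_i=1$ or $S_i-T_i=1$. Then there is $G\in\bigcap_iS_i\mathcal D$ with $1-G\in\sum_iT_i\mathcal D$. It is a noncommutative polynomial in the $S_i,T_i$ whose coefficients depend only on which relation each pair satisfies.

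*Proof.* First take one pair $(S,T)$ and any $\ell\ge1$. We find $G^{(\ell)}\in S^\ell\mathcal D$ with $1-G^{(\ell)}\in T^\ell\mathcal D$.

If $T=S-1$, apply Bézout's identity to the coprime polynomials $x^\ell$ and $(x-1)^\ell$, and set $x=S$. If $TS-ST=1$, put $N=ST$. Then $SN=(N-1)S$ and $TN=(N+1)T$, so by induction
$$S^\ell T^\ell=N(N-1)\cdots(N-\ell+1),\qquad T^\ell S^\ell=(N+1)\cdots(N+\ell).$$
These polynomials in $N$ are coprime. Hence $1=S^\ell T^\ell\alpha(N)+T^\ell S^\ell\beta(N)$ for some polynomials $\alpha,\beta$. Take the first term as $G^{(\ell)}$.

Next, if $B$ has length less than $\ell$ and $S$ is elementary, then $BS^\ell\in S\mathcal D$. This follows by induction on the length, because $BS=SB+B'$ with $B'$ shorter than $B$, and $B'=0$ when $B$ is constant.

Now set $B_1=1$. Recursively, choose $\ell_i$ greater than the formal length of $B_i$, let $G_i=G^{(\ell_i)}$ for the $i$th pair, and put $B_{i+1}=B_iG_i$. Let $G=G_1\cdots G_t$. Then $G\in B_iS_i^{\ell_i}\mathcal D\subset S_i\mathcal D$ for every $i$. Also,
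$$1-G=\sum_iB_i(1-G_i)\in\sum_iB_iT_i^{\ell_i}\mathcal D\subset\sum_iT_i\mathcal D.\qquad∎$$

### B.2 Proof of Theorem 4.1

For $\xi\perp\mathcal B_u$, define the elementary operator
$$\delta_{u,\xi}=\partial_\xi-\xi^\top\Sigma_u^{-1}(z-\mu_u).$$
For any polynomial $g$, we have $f(z\mid u)\,\delta_{u,\xi}g=\partial_\xi\{f(z\mid u)g\}$. Integrate along lines in direction $\xi$, on which $\Pi_uz$ is constant. This gives a conditional form of Stein's (1981) identity:
$$\mathbb E[\delta_{u,\xi}g(Z)\mid U=u,\Pi_uZ]=0.\tag{14}$$

Fix $j$. For each $u\ne j$, we choose $S_u=\delta_{u,\xi}$ and $T_u=\delta_{j,\xi'}$ as follows.

- In case (a), take the vectors in Assumption 5. Then $T_uS_u-S_uT_u=\xi^\top(\Sigma_j^{-1}-\Sigma_u^{-1})\xi'$. Rescale $\xi'$ to make this equal to $1$.
- In case (b), disjointness gives $\xi=\xi'\perp\mathcal B_u+\mathcal B_j$ with $\xi^\top\Sigma^{-1}(\mu_u-\mu_j)=1$. Then $S_u-T_u=1$.

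Take $G$ from Lemma B.1, and let $\omega_j$ be $G$ applied to the constant function $1$. For $u\ne j$, $\omega_j$ is $S_u$ applied to a polynomial. Also, $1-\omega_j$ is a sum of terms, each some $T_u$ applied to a polynomial. So (14) gives (8).

The variable $Aq^*(Z,M)$ is square-integrable, because $M\perp Z\mid A,U$, the proxy $Z$ has all moments, and $\mathbb E[A\,r(M,j)^2]<\infty$. By (8),
$$\mathbb E[q^*(Z,m)\mid U=u,\Pi_uZ]=r(m,u).$$
Since $K_u$ depends on $z$ only through $\Pi_uz$, equation (13) gives $\mathbb E[Aq^*Y]=\mathbb E[ARY]$. This proves (9). Since $p_u$ also depends only on $\Pi_uz$, the same display gives $\mathbb E[q^*\mid U,A=1,M]=R$. ∎

### B.3 Proof of Theorem 4.2

For $\eta$ near $\eta_0$, project the vectors chosen at $\eta_0$ onto the relevant orthogonal complements at $\eta$, and rescale them as in Section B.2. The projections are continuously differentiable, and the normalizing constants stay nonzero. By the last sentence of Lemma B.1, $\omega_j(z;\eta)$ has bounded degree and continuously differentiable coefficients.

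It follows that $AY\partial_\eta q^*$ is continuous in $\eta$ and has an integrable local envelope. The mean value theorem and the uniform law of large numbers give
$$\hat\Psi=\frac1n\sum_{i=1}^n\{(1-A_i)Y_i+A_iq^*(Z_i,M_i;\eta_0)Y_i\}+\big\{\mathbb E[AY\partial_\eta q^*]+o_p(1)\big\}^\top(\hat\eta-\eta_0).$$
Insert the linear expansion of $\hat\eta$, use (9), and apply the central limit theorem. ∎
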